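# Learning the Bayesian Network Structure with a Large Equivalent Sample Size: Two Thirds of the Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

The BDeu score is commonly held to select the complete Bayesian network once its equivalent sample size (ESS) is large. We ask which graph it selects when there are so many variables that the joint contingency table is almost empty. Our first contribution concerns $n$ binary variables with uniform marginals and local dependence, and any sample size that grows subexponentially in $n$. For every ESS-value above $2^{(1/2+\varepsilon)n}$, which includes the uniform prior over joint distributions, the optimal graph contains asymptotically *two thirds* of all possible edges. Its in-degrees follow an explicit law that does not depend on the true network. Our second contribution concerns skewed variables. Under a non-degeneracy condition, the large-ESS graph becomes complete when the expected number of duplicate pairs of records reaches the order $\log n$, and not earlier.

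## 1 INTRODUCTION

The BDeu score [Buntine, 1991, Heckerman *et al.*, 1995] has one free parameter, the equivalent sample size (ESS), and the maximum-a-posteriori (MAP) graph depends strongly on it [Steck & Jaakkola, 2002]. In the experiments of [Silander *et al.*, 2007], which involve at most 15 variables, large ESS-values often produced the complete graph. An explanation was given in [Steck, 2008]. To leading order, the Bayes factor of an edge is governed by a uniformity measure $U$, which is positive even for independent variables if they are skewed. That paper cautions that its condition for completeness may fail when many cell counts are zero. Later work states the convergence to the complete graph without this reservation [Ueno, 2010, Proposition 3]; see also [Ueno, 2011, Scutari, 2018].

With many variables, however, nearly all cells are empty. Sparse tables are known to affect Bayesian scores: they can make additional parents attractive [Suzuki, 2017, Scutari, 2018], they admit data sets with very large optimal parent sets [Bouckaert, 1994], and they yield pruning bounds [Correia *et al.*, 2020]. These results concern individual parent sets or constructed examples. To our knowledge, the globally optimal large-ESS graph for sampled data on many variables has not been described.

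Our first contribution (Section 3) determines its edge density and in-degree distribution for unskewed variables. The density is $2/3$, a constant that arises from the optimization over node orderings and cannot be read off from single-edge Bayes factors. Our second contribution (Section 4) settles the reservation in [Steck, 2008] for a class of skewed distributions, by finding the sample size needed for completeness up to a constant factor.

## 2 BRIEF REVIEW OF THE BDEU SCORE

Let $V$ be a set of $n$ discrete variables. For $S\subseteq V$, we write $|S|$ for the number of variables in $S$ and $r_S$ for the number of their joint states. The data $D$ consist of $N$ complete records, which form $M=\binom N2$ pairs. The *agreement set* $A_e\subseteq V$ of a pair $e$ contains the variables on which its two records coincide. Let
$$C(S)=\#\{e: S\subseteq A_e\}.$$
If $c_t(S)$ counts the records before the $t$-th that agree with it on $S$, then $C(S)=\sum_t c_t(S)$.

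Let $G$ be a directed acyclic graph with parent sets $\Pi_v$, and let $\alpha$ be the ESS. Multiplying the predictive probabilities of the successive records gives the BDeu score
$$\log p(D|\alpha,G)=-N\log r_V+\sum_v s_v(\Pi_v),$$
where
$$s_v(\Pi)=\sum_{t=1}^N\log\frac{1+r_{\Pi\cup v}\,c_t(\Pi\cup v)/\alpha}{1+r_\Pi\, c_t(\Pi)/\alpha}.\tag{1}$$
A *MAP graph* is any maximizer of this score; that is, the prior over graphs is uniform.

**Lemma 1:** *Let the variables be binary, and put $u=2^{|\Pi|}/\alpha$.*

- *(a) $|s_v(\Pi)|\le u\,C(\Pi)$.*
- *(b) If $s_v(\Pi)>0$, then $\Pi\cup v\subseteq A_e$ for some pair $e$.*
- *(c) If $C(\Pi\cup v)=C(\Pi)\ge1$, then $s_v(\Pi)\ge u/(1+2u)$.*

**Proof:** Each ratio in Eq. 1 has the form $(1+2ua)/(1+ub)$ with $0\le a\le b=c_t(\Pi)$. It lies between $1/(1+ub)$ and $1+ub$, which gives (a). It exceeds 1 only if $a>0$, which gives (b). In (c) we have $a=b$ in every term. All terms are then non-negative, and one is at least $\log\frac{1+2u}{1+u}\ge\frac u{1+2u}$. □

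Binary variables take the values $\pm1$. Limits refer to $n\to\infty$, and "with high probability" means with probability tending to one.

## 3 UNSKEWED VARIABLES: THE TWO-THIRDS LAW

This section states our main result, illustrates where its constant comes from, and then proves it.

### 3.1 THE IN-DEGREE PROFILE

**Definition:** *A dependency graph of a distribution is an undirected graph on $V$ such that any two disjoint sets of variables with no edge between them are independent. A sequence of distributions is locally dependent if they have dependency graphs with degrees at most a constant $\Lambda$.*

Examples include independent variables and Bayesian networks of bounded degree and bounded depth. Put $f(x)=0$ for $x<0$, and
$$f(x)=\sum_{j\ge1}\min(x,2^{-j})\qquad\text{for }x\ge0.\tag{2}$$

**Proposition 1:** *Let the records be drawn independently from locally dependent distributions on $n$ binary variables with uniform one-variable marginals. Assume $N\to\infty$ and $\log N=o(n)$. Fix $\varepsilon>0$ and $y\in(0,1]$. With high probability, simultaneously for all $\alpha\ge2^{(1/2+\varepsilon)n}$, every MAP graph has*

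- *$(f(\frac12-y)+o(1))\,n$ nodes with at least $yn$ parents, and*
- *$(\frac23+o(1))\binom n2$ edges.*

The range of $\alpha$ covers the limit $\alpha\to\infty$ studied in [Steck, 2008, Ueno, 2010]. It also covers $\alpha=2^n$ and $\alpha=2^{n-1}$, which correspond to the uniform prior and to Jeffreys' prior over joint distributions. The answer is the same for $N=\log n$ and for $N=e^{\sqrt n}$, and it is unaffected by the true dependencies.

### 3.2 ILLUSTRATION

By Lemma 1, a node earns roughly $2^{|\Pi|}/\alpha$ when a single pair of records agrees on it and on its parents. Each pair agrees on about half of the variables.

This suggests a construction. Take disjoint pairs $e_1,e_2,\dots$. Put the nodes of $A_{e_1}$ first, then the remaining nodes of $A_{e_2}$, and so on. Give each node of the $j$-th block all its predecessors in $A_{e_j}$ as parents. This block has about $2^{-j}n$ nodes, whose in-degrees run from about $(\frac12-2^{-j})n$ to $n/2$. The in-degree profile is therefore $f$, and the number of edges is about
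$$n^2\int_0^{1/2}f(x)\,dx=n^2\sum_{j\ge1}\frac{2^{-j}-4^{-j}}2=\frac{n^2}3.\tag{3}$$

Comparing total scores with this construction cannot prove Proposition 1. The rewards are exponential in the in-degree, so almost all nodes make a negligible contribution to the total. We must instead use exact optimality at each in-degree separately.

### 3.3 AGREEMENT SETS OF TYPICAL DATA

For the rest of Section 3, assume the hypotheses of Proposition 1. Fix an even integer $K\ge10$, and put $\delta=4^{-K}$ and $m=\max_e|A_e|$. We regard pairs as edges of a graph whose vertices are the records.

**Lemma 2:** *With high probability, the following hold.*

- *(T1) Take any forest of $k\le K$ pairs, and prescribe which of them agree. The number of variables that show this pattern is within $\delta n$ of $2^{-k}n$.*
- *(T2) We have $m=n/2+o(n)$, and there are integers $\ell_0<\ell_1$, both $n/2+o(n)$, with $\ell_1-\ell_0\ge0.6\,(m+2-\ell_0)$. The pairs with $|A_e|\ge\ell_0$ are disjoint, and at least $K$ of them have $|A_e|\ge\ell_1$.*

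**Proof:** The columns of the data inherit the dependency graph of the variables. Let $Z=\sum_vZ_v$, where $Z_v$ is a function of column $v$ with $|Z_v|\le2$. By [Féray *et al.*, 2016, Chapter 9], the $j$-th cumulant of $Z$ is at most $2^{j-1}j^{j-2}n(\Lambda+1)^{j-1}2^j$ in absolute value. Summing the cumulant series gives, for $\theta$ in a fixed neighbourhood of zero,
$$\log Ee^{\theta(Z-EZ)}=\tfrac12\theta^2\operatorname{Var}Z+O(n|\theta|^3).\tag{4}$$

A column consists of independent fair bits, so it shows a given pattern on a forest of $k$ pairs with probability $2^{-k}$. By Eq. 4 and Chernoff's bound, a deviation of $\delta n$ has probability $e^{-\Omega(n)}$. There are $e^{o(n)}$ forests and patterns, which proves (T1).

If $\operatorname{Var}Z=\Theta(n)$, take $\theta$ of order $\sqrt{(\log N)/n}$ in Eq. 4. The error term is $o(\log N)$, so the Gärtner–Ellis theorem [Dembo & Zeitouni, 1998] gives, for fixed $c>0$,
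$$P\Big(Z-EZ\ge c\sqrt{2\operatorname{Var}Z\,\log N}+O(1)\Big)=N^{-c^2+o(1)}.\tag{5}$$

For $e=\{s,t\}$ we have $|A_e|=\frac n2+\frac12\sum_vx_v^sx_v^t$. Its variance is $\sigma^2=\frac14\sum_{v,v'}(EX_vX_{v'})^2=\Theta(n)$. Sizes belonging to distinct pairs are uncorrelated, because $EX_v=0$. Define $\ell_0,\ell_1,\ell_2$ as $\lceil n/2+c\sigma\sqrt{2\log N}\rceil$ with $c=1.3,\ 1.4,\ 1.45$, respectively. We use Eq. 5 three times.

- Since $1.45^2>2$, we have $m<\ell_2$ with high probability.
- Applying Eq. 5 to $|A_e|+|A_{e'}|$, the expected number of overlapping pairs $e\ne e'$ that both reach $\ell_0$ is at most $N^{3-3.38+o(1)}=o(1)$.
- The number of pairs reaching $\ell_1$ has mean $N^{0.04+o(1)}\to\infty$. Disjoint pairs are independent, so its variance is at most its mean plus $o(1)$. It is therefore at least $K$ with high probability.

Finally, $(\ell_1-\ell_0)/(\ell_2+2-\ell_0)\to2/3$. □

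From now on we assume (T1) and (T2), and that $n$ is large. The remaining argument is deterministic.

**Definition:** *The pools of a list $e_1,e_2,\dots$ of distinct pairs are the sets $P_j=A_{e_j}\setminus\bigcup_{i<j}A_{e_i}$.*

**Lemma 3:** *For any list and any $k\le K$, the $k$-th non-empty pool, if it exists, has at least $(2^{-k}-\delta)n$ elements. All later pools together have at most $(2^{-k}+\delta)n$ elements.*

**Proof:** A variable lies outside the agreement sets listed so far exactly when its column properly two-colours the graph of the listed pairs. While that graph is bipartite, this is equivalent to disagreement on all pairs of a spanning forest. There are three possibilities for the next pair.

- It joins two components. Then it extends the forest, and (T1) gives the size of its pool, which is non-empty, and of the remainder.
- It closes an even cycle. Then its pool is empty.
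- It closes an odd cycle. Then its pool contains all remaining variables, and later pools are empty. If the forest has $k-1$ pairs, this pool has at least $(2^{-(k-1)}-\delta)n$ elements. □

### 3.4 CONSEQUENCES OF OPTIMALITY

Fix $\alpha\ge2^{(1/2+\varepsilon)n}$, a MAP graph, and a topological order of this graph. All error terms below are uniform in these choices. Any subset $\Pi$ of an agreement set satisfies $2^{|\Pi|}/\alpha\le2^{-\varepsilon n/2}$.

Call a node $v$ *good* if $s_v(\Pi_v)>0$. By Lemma 1(b), we can assign to each good node a pair that agrees on $\Pi_v\cup v$. Put $b=\lceil2^{1-K}n\rceil$.

**Lemma 4:** *For $v\in A_e$, let $\rho_e(v)$ be the number of its predecessors in $A_e$. For each pair $e$, all but at most $b+K^2$ nodes $v\in A_e$ are good and satisfy*
$$|\Pi_v|\ge\rho_e(v)-1-\log_2M.$$
*In particular, at most $3(b+K^2)$ nodes of $V$ are not good.*

**Proof:** Let $S$ consist of the first $b$ nodes of $A_e$. By (T1), the pairs agreeing on $S$ contain no forest of $K$ pairs, so there are at most $K^2$ of them. For each such pair $e'$, exclude the first node of $A_e\setminus A_{e'}$, if there is one. Exclude $S$ as well.

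Let $v$ be a remaining node of $A_e$, and let $\Pi$ be its predecessors in $A_e$. Every pair that agrees on $\Pi$ also agrees on $v$. Optimality and Lemma 1(a,c) give
$$M2^{|\Pi_v|}/\alpha\ \ge\ s_v(\Pi_v)\ \ge\ s_v(\Pi)\ \ge\ 2^{\rho_e(v)-1}/\alpha.$$
For the last assertion, note that the three agreement sets of any three records cover $V$. □

For $1\le\ell\le m$, let $H_\ell$ be the set of good nodes with $|\Pi_v|+1\ge\ell$. Define
$$d=m+1-\ell,\qquad h(\ell)=|H_\ell|,\qquad \kappa(\ell)=\sum_{v\text{ good},\ v\notin H_\ell}2^{|\Pi_v|+1-\ell}.$$
Thus $\kappa(\ell)$ is a weighted average of the number of nodes per level just below $\ell$. The next lemma is the core of the proof: a single list of pairs bounds $h$ from above and $\kappa$ from below.

**Lemma 5:** *The pairs with $|A_e|\ge\ell$ can be listed so that their pools satisfy*
$$h(\ell)\le\sum_j\min(|P_j|,d)\tag{6}$$
*and, provided that $\ell\ge(\frac14+3\delta)n$,*
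$$\kappa(\ell)\ge\#\{j:|P_j|\ge d+\delta n\}-\eta,\tag{7}$$
*where $\eta=e^{-\Omega(n)}$ does not depend on $\ell$.*

**Proof:** List the pairs assigned to nodes of $H_\ell$ as $e_1,\dots,e_J$, in order of first appearance along the topological order. Let $v_j$ be the first node of $H_\ell$ to which $e_j$ is assigned, and put $B_j=\Pi_{v_j}$. Append the other pairs with $|A_e|\ge\ell$ in any order, and put $B_j=A_{e_j}$ for $j>J$. In both cases,
$$B_j\subseteq A_{e_j},\qquad|B_j|\ge\ell-1,\qquad|A_{e_j}\setminus B_j|\le d.$$

A node of $H_\ell\cap B_j$ is assigned some $e_i$ with $i<j$, and so does not lie in $P_j$. Hence $P_j\cap B_j$ is disjoint from $H_\ell$, and $|P_j\cap H_\ell|\le d$. The pools cover $H_\ell$, so Eq. 6 follows.

For Eq. 7 we build a competing graph. Put $L=\lfloor\delta n\rfloor$. For each $j$ with $|P_j|\ge d+\delta n$, choose sets
$$Q_j=\{q_{j,1},\dots,q_{j,L}\}\subseteq P_j\cap B_j,\qquad Q_j\subseteq T_j\subseteq B_j,\qquad|T_j|=\ell-1.$$
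In the new graph, the nodes of $H_\ell$ keep their parents. The node $q_{j,i}$ receives the parents $T_j\setminus\{q_{j,1},\dots,q_{j,i}\}$. All other nodes have no parents.

*The new graph is acyclic.* Put the parentless nodes first, followed by $H_\ell$ in its old order. Insert $q_{j,L},\dots,q_{j,1}$ immediately before $v_j$. Append the blocks $Q_j$ with $j>J$ in the same way at the end, in order of $j$.

Edges within $H_\ell$ or within one block point forward. So do edges from $H_\ell$ into $Q_j$, since $T_j\subseteq B_j$. An edge leaving $Q_j$ ends either in some $Q_i$ or in a node of $H_\ell$ assigned some $e_i$. In both cases $Q_j$ meets $A_{e_i}$, which forces $i\ge j$. This edge therefore points forward too.

*Comparison of scores.* The terms of $H_\ell$ cancel exactly. We measure the others in units of $2^{\ell-1}/\alpha$. Any two distinct pairs form a forest, so by (T1) at most one pair agrees on a set of more than $(\frac14+\delta)n$ variables.

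The parent set of $q_{j,i}$ has $\ell-1-i>(\frac14+\delta)n$ elements, so only $e_j$ agrees on it. By Lemma 1(c), each block $Q_j$ earns at least
$$(1-e^{-\Omega(n)})\sum_{i=1}^L2^{-i}=1-e^{-\Omega(n)}$$
units. By Lemma 1(a), the parentless nodes together lose at most $nM2^{1-\ell}$ units.

In the MAP graph, the nodes outside $H_\ell$ earn at most $\kappa(\ell)+nM2^{1-2\delta n}$ units, again by Lemma 1(a). The second term accounts for good nodes with at most $(\frac14+\delta)n$ parents. Since $M=e^{o(n)}$, optimality gives Eq. 7. □

### 3.5 PROOF OF PROPOSITION 1

**Upper bound.** Let $k=\#\{j\le K:2^{-j}\ge d/n\}$. Eq. 6 and Lemma 3 give
$$h(\ell)\le kd+(2^{-k}+\delta)n\le nf(d/n)+2^{1-K}n.\tag{8}$$
No good node has $m$ or more parents, and only $O(2^{-K})n$ nodes are not good. Hence at most $(f(\frac12-y)+O(2^{-K}))n$ nodes have $yn$ or more parents.

**Lower bound for $y>1/4$.** Let $\ell\ge(\frac14+3\delta)n$, and put $\varphi(d)=h(\ell)+\kappa(\ell)$. Equivalently, $\varphi(d)=\sum_{v\text{ good}}\min(1,2^{|\Pi_v|+1-\ell})$, so
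$$\varphi(d+1)-\varphi(d)=\kappa(\ell).$$
Define the non-increasing function
$$k(d)=\#\{j\le K/2:(2^{-j}-2\delta)n\ge d\}.$$

Let $R$ be the number of non-empty pools in Lemma 5. If $R\ge k(d)$, then Lemma 3 and Eq. 7 give $\kappa(\ell)\ge k(d)-\eta$.

It may also happen that $R<k(d)$, for example because the list closes an odd cycle early. Then every non-empty pool is counted in Eq. 7, so $\kappa(\ell)\ge R-\eta$, while $h(\ell)\le Rd$ by Eq. 6. It follows that $\varphi(d)\le(d+1)(\kappa(\ell)+\eta)$. In either case,
$$\varphi(d+1)-\varphi(d)\ge\min\Big(k(d),\frac{\varphi(d)}{d+1}\Big)-\eta.\tag{9}$$

Property (T2) supplies a starting value for this recursion. For $\ell_0\le\ell\le\ell_1$, the list consists of at least $K$ disjoint pairs, and $d=o(n)$. By (T1), its first $K$ pools are all counted in Eq. 7. With $d_0=m+1-\ell_0=o(n)$, we obtain
$$\varphi(d_0)\ge(K-\eta)(\ell_1-\ell_0)\ge\tfrac K2(d_0+1).$$

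We claim that $\varphi(d)/(d+1)\ge k(d)-(d-d_0)\eta$ for $d\ge d_0$ in the range considered. This holds at $d_0$. If it holds at $d$, then the increment in Eq. 9 is at least $k(d)-(d-d_0+1)\eta$. Adding this increment and using $k(d+1)\le k(d)$ proves it at $d+1$.

All increments from $d_0$ onward are thus at least $k(d)-n\eta$. Summing them gives
$$\varphi(d)\ge\sum_{j\le K/2}\min\big(d,(2^{-j}-2\delta)n\big)-o(n).$$
This bound is trivial for $d<d_0$. Also $\varphi(d)\le h(\ell-\lceil\log_2n\rceil)+1$, and $f$ is uniformly continuous. We conclude that
$$h(\ell)\ge nf(d/n)-O(2^{-K/2})\,n\qquad\text{for }(\tfrac14+3\delta)n\le\ell\le m.\tag{10}$$
This is the required lower bound for $\frac14<y<\frac12$, once $K$ is so large that $3\delta<y-\frac14$. For $y\ge\frac12$ there is nothing to prove.

**Lower bound for $y\le1/4$.** Take $\ell=\lceil(\frac14+3\delta)n\rceil$. Since $f(\frac14)=\frac34$, Eq. 10 provides $(\frac34-O(2^{-K/2}))n$ nodes in $H_\ell$, each with at least $yn$ parents.

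The first node of $H_\ell$ has at least $n/4$ parents. They lie outside $H_\ell$ and inside a single agreement set $A_e$, and the $i$-th of them has $\rho_e\ge i-1$. By Lemma 4 and $\log M=o(n)$, at least $(\frac14-y-O(2^{-K}))n$ of them have $yn$ or more parents. The total is at least $(1-y-O(2^{-K/2}))n$, and $1-y=f(\frac12-y)$ in this range.

As $K$ is arbitrary, the first assertion follows. The number of edges is $n$ times the integral, over $y\in(0,1]$, of the number of nodes with at least $yn$ parents. The integrand is monotone, so it suffices to apply the first assertion on finite grids. Eq. 3 then gives the second assertion. □

**Aside:** If the order of the variables is fixed before the data are seen, the density is $1/2$. Indeed, Lemma 4 uses only the optimality of the parents given the order. By Eq. 4, with high probability every agreement set contains $t/2+o(n)$ of the first $t$ nodes, for all $t$. Lemmas 1(b) and 4 then give the $t$-th node $t/2+o(n)$ parents, with $o(n)$ exceptions. The search over orderings thus adds one sixth of all possible edges.

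## 4 SKEWED VARIABLES: WHEN THE GRAPH IS COMPLETE

We now turn to distributions for which the uniformity measure $U$ favours every edge, and ask how many records are needed before the MAP graph reflects this.

### 4.1 A CRITERION FOR GIVEN DATA

In this subsection the variables need not be binary. The coefficient of $1/\alpha$ in Eq. 1 is the integer
$$w_v(\Pi)=r_{\Pi\cup v}C(\Pi\cup v)-r_\Pi C(\Pi).$$
The role of such repeat counts under Dirichlet priors goes back to [Good, 1965]. Put $W(G)=\sum_vw_v(\Pi_v)$. The gain from an edge $a\leftarrow b$ is
$$\Delta(a,b|\Pi)=w_a(\Pi\cup b)-w_a(\Pi)=\tfrac N2\big(N\,U(\hat p(a,b|\Pi))-d_F\big).\tag{11}$$
This is the statistic of [Steck, 2008, Proposition 2]. Here $\hat p$ is the empirical distribution, $d_F=r_\Pi(r_a-1)(r_b-1)$, and
$$U(p(a,b|\Pi))=r_{\Pi ab}S_{\Pi ab}-r_{\Pi a}S_{\Pi a}-r_{\Pi b}S_{\Pi b}+r_\Pi S_\Pi,\qquad S_T=\sum_{x_T}p(x_T)^2,$$
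where juxtaposition denotes union.

**Proposition 2:** *For $\alpha>\alpha_0=nN^3r_V^2$, every MAP graph maximizes $W$. Moreover:*

- *if every $\Delta(a,b|\Pi)$ is positive, every MAP graph is complete;*
- *if some $\Delta(a,b|\Pi)$ is negative, no MAP graph is complete;*
- *if the records are distinct and $N>1+\sum_v(r_v-1)$, the empty graph scores higher than the complete graph.*

**Proof:** From $z-z^2/2\le\log(1+z)\le z$ for $z\ge0$ we get $|\alpha s_v-w_v|\le N^3r_V^2/(2\alpha)$. The total error for a graph is below $1/2$, and $W$ is an integer, so a larger $W$ implies a higher score.

An incomplete graph admits an additional edge, which proves the first item. By telescoping, all complete graphs have $W=r_VC(V)-M$. For the second item, delete $a\leftarrow b$ from a complete graph whose order begins with $\Pi,b,a$. For the third, $C(V)=0$ gives the complete graph $W=-N(N-1)/2$, whereas $w_v(\emptyset)\ge-N(r_v-1)/2$ by the Cauchy–Schwarz inequality. □

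The third item applies to the UCI data sets *balance* and *tictac*, whose records are distinct. In [Silander *et al.*, 2007], they reached only 4 of 10 and 33 of 45 possible edges.

### 4.2 THE BIRTHDAY THRESHOLD

For binary variables, $U(p(a,b|\Pi))=2^{|\Pi|}\sum_\pi p(\pi)^2E[X_aX_b|\pi]^2$. We consider distributions that satisfy the following conditions for fixed $\beta,\gamma\in(0,1)$.

- (A1) $p(x')\ge\beta p(x)$ whenever $x$ and $x'$ differ in one variable.
- (A2) $U(p(a,b|\Pi))\ge\gamma\,2^{|\Pi|}S_\Pi$ for all distinct $a,b$ and all $\Pi\subseteq V\setminus\{a,b\}$.

Independent variables with $P(X_v=1)=z\in(0,1)$ and $z\ne\frac12$ qualify, with $\gamma=(2z-1)^4$. This is the $n$-variable version of the example in [Steck, 2008, Section 3.3]. So does any distribution in which all probabilities $P(X_v=1\mid\text{other variables})$ lie in a fixed interval $[z,z']\subset(\frac23,1)$. In that case $E[X_aX_b|\pi]\ge z^2(1-2\frac{1-z}z)>0$.

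**Proposition 3:** *Draw $N\ge n+2$ records independently from a distribution satisfying (A1) and (A2). Let*
$$\lambda=\binom N2\sum_xp(x)^2$$
*be the expected number of duplicate pairs. There are constants $c_1,c_2>0$, depending only on $\beta$ and $\gamma$, such that the following hold with high probability, for all $\alpha>\alpha_0$.*

- *(i) If $\lambda\ge c_2\log n$, every MAP graph is complete.*
- *(ii) If $\lambda\le c_1\log n$, no MAP graph is complete.*
- *(iii) If $\lambda\le e^{-\Omega(n)}$, every MAP graph lacks $\Omega(n^2)$ edges.*

**Interpretation:** The critical sample size has the order $\big(\log n/\sum_xp(x)^2\big)^{1/2}$. It is exponential in $n$, but at most of order $2^{n/2}\sqrt{\log n}$. Zero cell counts are therefore no obstacle in themselves: the complete graph wins while almost all cells are still empty. For independent variables the threshold is of order $\sqrt{\log n}\,(z^2+(1-z)^2)^{-n/2}$, which falls rapidly as the skewness grows.

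The proof needs a concentration bound for repeat counts.

**Lemma 6:** *Among $N$ independent draws from a finite distribution $q$, let $Y$ count the equal pairs. Put $\mu=EY$ and $\nu=N\max_xq(x)$. For $0<\xi<1$ and any integer $B\ge\max(\nu,1)$,*
$$P(|Y-\mu|>\xi\mu)\le4e^{-\xi^2\mu/(16B)}+\frac{2\mu\nu^{B-1}}{(B+1)!}.$$

**Proof:** Some value occurs more than $B$ times with probability at most $\binom N{B+1}\sum_xq(x)^{B+1}$, which is bounded by the second term.

Let $Z_t$ count the earlier draws equal to the $t$-th. Its conditional mean given the past is $m_t=\sum_{s<t}q(x^s)$. The sum $\sum_tm_t=\sum_s(N-s)q(x^s)$ has mean $\mu$ and independent terms in $[0,\nu]$. By Chernoff's bound, it is within $\xi\mu/2$ of $\mu$, except with probability $2e^{-\xi^2\mu/(12\nu)}$.

Now sum the variables $\min(Z_t,B)$ minus their conditional means. This gives a martingale with increments bounded by $B$. Outside the two exceptional events, it ends at $Y-\sum_tm_t$ and has total conditional variance at most $3B\mu/2$. By [Freedman, 1975], a deviation of $a$ together with total conditional variance at most $\omega$ has probability at most $2e^{-a^2/(2(\omega+Ba))}$. Take $a=\xi\mu/2$ and $\omega=3B\mu/2$. □

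**Proof of Proposition 3:** Condition (A1) passes to marginal distributions. For $v\notin T$, it implies
$$S_T\ge(1+\beta)S_{T\cup v},\qquad\max_{x_T}p(x_T)\le\sqrt{S_T}\,(1+\beta^2)^{-|T|/2}.\tag{12}$$
The first inequality follows from $2p_+p_-\ge\beta(p_+^2+p_-^2)$ for two states that differ only at $v$. For the second, a state at distance $j$ from the mode has at least $\beta^j$ times its probability.

*Part (i).* Fix $a,b,\Pi$. Let $C'$ count the pairs that agree on $\Pi$ and on the product $X_aX_b$. Then
$$\Delta(a,b|\Pi)=2^{|\Pi|}\big(2C'-C(\Pi)\big).\tag{13}$$
Put $\mu=EC(\Pi)=MS_\Pi$. We have $\mu/2\le EC'\le\mu$, and (A2) says that $2EC'-\mu\ge\gamma\mu$. Applying Lemma 6 to both counts with $\xi=\gamma/4$ gives
$$P(\Delta\le0)\le8e^{-\gamma^2\mu/(512B)}+\frac{4\mu\nu^{B-1}}{(B+1)!}.\tag{14}$$
Here $\nu=N\max_\pi p(\pi)\le2\sqrt\mu\,(1+\beta^2)^{-|\Pi|/2}$ by Eq. 12.

If $\mu\ge n^4$, take $B=\lceil12\sqrt\mu\rceil+1$. The bound in Eq. 14 is then $e^{-\Omega(n^2)}$, which suffices for all of the at most $n^22^n$ triples.

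Suppose that $\mu<n^4$. From $\lambda\ge1$ and Eq. 12 we get $M\ge(1+\beta)^n$. Together with $\mu\ge M2^{-|\Pi|}$, this forces $|\Pi|=\Omega(n)$, so $\nu=e^{-\Omega(n)}$. A constant $B=B(\beta)$ then makes the last term of Eq. 14 at most $4^{-n}$.

With $k=n-|\Pi|\ge2$, Eq. 12 gives $\mu\ge(1+\beta)^k\lambda\ge\beta k\lambda$. For large $c_2$, the first term of Eq. 14 is therefore at most $8n^{-2k}$. There are at most $n^k$ triples with a given $k$. Hence all $\Delta$ are positive with high probability, and Proposition 2 applies.

*Part (ii).* Passing to subsequences, we may assume that either $\lambda\to0$ or $\lambda$ is bounded away from zero. In the first case the records are distinct with high probability, and Proposition 2 applies.

In the second case, let $Y_T$ count the pairs whose records differ exactly on $T$. By (A1) and the Cauchy–Schwarz inequality,
$$\beta^{|T|}\lambda\le EY_T\le\lambda.\tag{15}$$
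For $\Pi=V\setminus\{a,b\}$, Eq. 13 shows that $\Delta$ has the sign of $Y_\emptyset-Y_a-Y_b+Y_{ab}$. Choose $\lfloor n/2\rfloor$ disjoint sets $\{a_i,b_i\}$. It suffices to find an $i$ with $Y_{a_ib_i}=0$ and $Y_{a_i}>Y_\emptyset$.

The counts $Y_\emptyset,Y_{a_i},Y_{a_ib_i}$ are sums of indicators indexed by $(e,T)$. Call two indicators neighbours if their pairs share a record. Each indicator is independent of the family of its non-neighbours. By [Arratia *et al.*, 1989, Theorem 2], the counts are within total variation distance $O(b_1+b_2)$ of independent Poisson variables with the same means. Here $b_1$ sums $EI\,EI'$ over neighbours, and $b_2$ sums $E[II']$ over distinct neighbours.

Both sums have $O(n^2MN)$ terms, each at most $S_V\max_xp(x)$. By Eq. 12,
$$b_1+b_2=O\big(n^2\lambda^{3/2}(1+\beta^2)^{-n/2}\big)\to0.$$
We may thus treat the counts as independent Poisson variables.

Put $t=\lceil2\lambda+\sqrt{\log n}\rceil$. Chebyshev's inequality gives $Y_\emptyset<t$ with high probability. For each $i$,
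$$P(Y_{a_i}=t,\ Y_{a_ib_i}=0)\ge\exp\Big(-2\lambda-t\log\frac t{\beta\lambda}\Big).$$
If $\lambda<\sqrt{\log n}$, this is $n^{-o(1)}$. Otherwise $t\le4\lambda$, and it is at least $n^{-1/2}$ for $c_1=1/(4+8\log(4/\beta))$. With high probability, one of these $\lfloor n/2\rfloor$ independent events occurs.

*Part (iii).* By Eq. 15, the expected number of pairs at Hamming distance at most $\tau n$ is at most $\lambda\sum_{j\le\tau n}\binom nj$. This tends to zero for a small fixed $\tau>0$. With high probability, all agreement sets thus have fewer than $(1-\tau)n$ elements.

Next, Eq. 13 and $w_a(\emptyset)\ge-N/2$ give $w_a(\{b\})\ge\frac12(\sum_tx_a^tx_b^t)^2-N$. Condition (A2) implies $|EX_aX_b|\ge\sqrt\gamma$. By Hoeffding's inequality, $w_a(\{b\})>0$ for all $a\ne b$, with high probability.

In a maximizer of $W$, every node with a parent therefore has $w_v(\Pi_v)>0$, since it could otherwise gain by keeping only one parent. Its family then lies in an agreement set. All in-degrees are thus below $(1-\tau)n$, and at least $(\tau^2/2-o(1))n^2$ edges are missing. □

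## 5 CONCLUSIONS

When the joint table is sparse and the ESS is large, the BDeu score selects a graph according to coincidences between pairs of records. For unskewed, locally dependent binary variables, this graph has two thirds of all possible edges, and its in-degree profile is the same whatever the true network. For skewed variables satisfying (A1) and (A2), the complete graph does emerge, at a sample size that exceeds the birthday bound by a factor of order $\sqrt{\log n}$.

Both results describe the maximizer of the score at exponentially large ESS-values, and they make no claim about the concentration of the posterior. We have not determined the exact edge density for skewed variables below the threshold, nor a sharp constant in Proposition 3. For the density, the obstacle is that overlapping pairs of skewed records have correlated agreement sets, so the pool sizes depend on the shape of the forest.
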